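# Non-Convergence Results for Deep Residual Networks: Gradient Methods Can Stall on Well-Conditioned Data at Nearly Quadratic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for wide networks are usually stated in terms of the sample size $n$ and the least eigenvalue $\lambda$ of a tangent kernel. For deep residual networks with smooth activation, a theorem of Gulcu asserts that width of order $n/\lambda$ suffices. We show that this is false, and that the correct order is essentially its square. We construct an XOR data set, on which $\lambda$ may be a constant, and a smoothly clipped linear activation for which training stalls at all widths from $n/\lambda$ to $(n/\lambda)^{2-\varepsilon}$. With one hidden layer, gradient descent never does appreciably better than the zero predictor. Neither does SGD, momentum, Adam or Gauss–Newton, unless it first raises the loss far above its initial value. With residual layers, gradient descent stalls for a time that grows polynomially with the depth. A second example refutes the linear bound at fixed depth. Conversely, width $(n/\lambda)^2\log^2(n/\lambda)$ suffices at every depth.

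## 1 Introduction

The training loss of a neural network is non-convex, yet gradient descent on a wide network usually drives it to zero. The standard explanation goes through the tangent kernel [2]. If the kernel has least eigenvalue $\lambda>0$ on the $n$ training points, and the width $m$ is large in terms of $n$ and $\lambda$, then the loss decays geometrically. Many papers have tried to reduce the width that this argument needs.

For one hidden layer and smooth activation, Oymak and Soltanolkotabi [5] require $m\gtrsim n\|X\|^2/\lambda^2$, where $X$ is the data matrix. In the worst case this is $n^2/\lambda^2$. For residual networks (ResNets), the requirement of Du et al. [3] is quartic in $n$, and that of Li, Luo and Yip [4] is cubic. Gulcu [1] states that width of order $n/\lambda$ is enough for arbitrary unit-norm data, with a convergence rate independent of the depth. Subquadratic widths are also known under other scalings or further assumptions on the data [7, 8, 9, 10].

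Much less is known about necessity. Munteanu et al. [11] give planar data that no ReLU network of sublinear width can represent. Safran, Vardi and Lee [12] show that training can require a constant factor more neurons than representation does. Boix-Adserà and Littwin [13] give tight conditions for the kernel approximation to be valid, but a network may leave the kernel regime and still converge. Closest to our mechanism are the examples of Holzmüller and Steinwart [14] and of Boursier and Flammarion [15], where a ReLU network is trapped at a linear predictor. They use one-dimensional data or small initialization. We know of no published superlinear lower bound on the width needed for convergence when $\lambda$ is bounded below. Table 1 gives a summary.

| Paper | Network | Type of result | Width $m$ |
|---|---|---|---|
| [5] | One hidden layer | Sufficient | $n^2/\lambda^2$ |
| [3] | ResNet | Sufficient | Quartic in $n$ |
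| [4] | ResNet | Sufficient | Cubic in $n$ |
| [1] | ResNet | Claimed sufficient | $n/\lambda$ |
| [11] | One hidden layer, ReLU | Necessary for representation | $n$ |
| This paper | One hidden layer | Necessary for convergence | $(n/\lambda)^{2-\varepsilon}$ |
| This paper | ResNet | Necessary for depth-independent training time | $(n/\lambda)^{2-\varepsilon}$ |
| This paper | ResNet | Sufficient | $(n/\lambda)^2\log^2(n/\lambda)$ |

*Table 1: Width bounds for worst-case data, with constants omitted.*

We work in the model of [1], with activations that meet all of its hypotheses. Our main example has the following properties.

i. The kernel is well conditioned and a zero-loss solution exists. The first layer may have $n^{3-\varepsilon}$ parameters.

ii. Without residual layers, gradient descent fails for all time. A large class of other optimizers meets the same obstruction.

iii. With residual layers, the training time cannot be bounded independently of the depth.

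Section 2 fixes the model and recalls the claim of [1]. Section 3 constructs the examples and bounds their kernels. Section 4 treats one hidden layer, and Section 5 treats the residual layers. Section 6 states the main theorem and some open problems.

## 2 Problem Setup

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, forming the rows of $X$, and labels with $\|y\|=\sqrt n$. We write $f(\theta)\in\mathbb R^n$ for the outputs, $r=y-f(\theta)$ for the misfit, and $L=\frac12\|r\|^2$ for the loss. Gradient descent is $\theta_{\tau+1}=\theta_\tau-\eta\nabla L(\theta_\tau)$, and we call $\eta\tau$ the time. Our lower bounds use the inequality
$$L\ge n/2-\langle y,f\rangle .\tag{2.1}$$

### 2.1 ResNet model

Let $m$ be even and $0<c_{\rm res}<1$. Put $s=c_{\rm res}/(H\sqrt m)$ and $c_\phi=1/\mathbb E\phi(g)^2$, where $g\sim N(0,1)$. With $x^{(0)}=x$ and $z^{(h)}=W^{(h)}x^{(h-1)}$, the network of depth $H$ is
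$$x^{(1)}=\sqrt{c_\phi/m}\;\phi(z^{(1)}),\qquad x^{(h)}=x^{(h-1)}+s\,\phi(z^{(h)})\quad(2\le h\le H),\qquad f=a^Tx^{(H)}.$$
The vector $a\in\{\pm1\}^m$ is fixed and has zero sum. All weight matrices are trained, starting from independent $N(0,1)$ entries.

We abbreviate $W=W^{(1)}$, with rows $w_l$, and $V=(W^{(2)},\dots,W^{(H)})$, and $\xi=x^{(1)}$. The network with $H=1$ has output $f^\circ=a^T\xi$ and loss $L^\circ$. As in [1, 5], $\lambda(X)$ is the least eigenvalue of
$$\Sigma=\mathbb E_{w\sim N(0,I)}\big[\phi'(Xw)\phi'(Xw)^T\big]\odot XX^T .$$

### 2.2 The linear width claim

Theorem 6.1 of [1] assumes that $\phi'$ and $\phi''$ are bounded, that
$$|\phi(u+v)|\le|\phi(u)|+|\phi(v)|,\tag{2.2}$$
and that $H$ exceeds a threshold independent of $m$ and $n$. For $m\ge Kn$ and step sizes below a bound that is $O(n^{-2})$, it asserts
$$\|r_\tau\|^2\le(1-\eta\alpha^2/2)^\tau\|r_0\|^2,\qquad \tfrac\alpha4\|\theta_\tau-\theta_0\|+\|r_\tau\|\le\|r_0\|,\tag{2.3}$$
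where $\alpha$ has order $\sqrt{\lambda(X)}$. Take its free parameter $\delta$ to be a large multiple of $\sqrt{\log 2H}$. Then $K=O(\log(2H)/\lambda(X))$, and the stated success probability exceeds $1/2$ when $m$ is large and $H$ is polynomial in $m$.

### 2.3 Overview of the obstruction

Our activation equals the identity except in the Gaussian tail, and our labels are orthogonal to every linear function of the inputs. So only the rare neurons that start in the tail can correlate with the labels.

The data form four large clusters, and a rare neuron responds to a whole cluster. A fraction of about $\lambda/n$ of rare neurons is therefore enough to give the kernel least eigenvalue $\lambda$. However, the activation is bounded, so these neurons together contribute only about $\sqrt m\,\lambda/n$ to an output. This is negligible until $m$ reaches $(n/\lambda)^2$. All other neurons receive the same gradient up to sign, which prevents them from leaving the linear range while the loss is moderate.

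This also locates a gap in [1]. Its Lemma 5.1 averages over the initialization while holding the displacement $\theta-\theta_0$ fixed. An actual displacement depends on the initialization, and it can concentrate on the few neurons that carry the eigenvalue.

### 2.4 Conventions

Throughout, $\lambda$ is a lower bound for $\lambda(X)$, the number $\varepsilon\in(0,1/2)$ is fixed, and
$$Q=n/\lambda,\qquad \ell=\sqrt{\log Q},\qquad\gamma=\varepsilon/16 .$$
We assume that $Q$ is large. "With high probability" means with probability tending to one as $Q\to\infty$, uniformly in the other parameters. Constants $c,C$ depend only on $\varepsilon$ and on the stated bounds for $\phi$. The notation $\tilde O$ also hides powers of $\ell$. Norms of $\theta$ and $V$ are Euclidean, and unmarked matrix norms are spectral.

We use standard Gaussian concentration, Bernstein's inequality, Azuma's inequality for subgaussian increments, and net arguments. We also use that a $p\times q$ standard Gaussian matrix has expected norm at most $\sqrt p+\sqrt q$; see [18].

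## 3 The Jacobian Analysis of an XOR Data Set

### 3.1 The data and their kernel

Let $n=4N\ge8$, $\sigma^2=4\lambda\le1/4$ and $\rho=1-\sigma^2$. Decompose $\mathbb R^n=\mathbb R^4\oplus(\mathbb R^{N-1})^4$, and let $e_+,e_-,e'_+,e'_-$ be an orthonormal basis of $\mathbb R^4$. For each pair of signs $(p,q)$, let $v_{pq1},\dots,v_{pqN}$ be the unit vertices of a centered regular simplex in its own copy of $\mathbb R^{N-1}$. Define
$$x_{pqj}=\sqrt\rho\;\frac{e_p+e'_q}{\sqrt2}+\sigma v_{pqj},\qquad y_{pqj}=pq .$$
These inputs are unit vectors, and
$$X^Ty=0.\tag{3.1}$$

Let $\Pi$ be the projection that averages within clusters. The Gram matrix is
$$G=XX^T=\rho Z+\tfrac{\sigma^2N}{N-1}(I-\Pi),$$
where $Z$ has entries $\frac12+\frac14(pp'+qq')$. Its nonzero eigenvalues take three values: $\rho n/2$, $\rho n/4$ and $\sigma^2N/(N-1)$.

**Lemma 3.1.** *Let $A_1=\operatorname{Var}\phi'(g)>0$ and $A_2=\mathbb E\phi''(g)^2$. Then*
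$$\lambda(X)\ge\min\Big\{\sigma^2(\mathbb E\phi'(g))^2,\ \frac{nA_1}{12}e^{-2\sigma^2A_2/A_1}\Big\}.$$

*Proof.* We use the Hermite expansion of the kernel, as in [5, 17]. Let $\mu_j$ be the coefficients of $\phi'$ in the orthonormal Hermite basis, and let $F(t)=\sum_{j\ge0}\mu_j^2t^{j+1}$. Then $\Sigma=F(G)$ entrywise. The Schur product theorem gives $G^{\odot j}\succeq(\rho Z)^{\odot j}$. Keeping the linear term intact, we get
$$\Sigma\succeq\mu_0^2\sigma^2(I-\Pi)+F(\rho Z).$$

The matrix $F(\rho Z)$ vanishes on the kernel of $\Pi$. On the range of $\Pi$, its eigenvalues are $NF(\rho)$, twice, and $N(F(\rho)\pm2F(\rho/2))$. The smallest is
$$N\sum_{j\ge1}\mu_j^2\rho^{j+1}(1-2^{-j})\ge\frac n{12}\sum_{j\ge1}\mu_j^2\rho^j\ge\frac n{12}A_1\rho^{A_2/A_1}.$$
The last step is Jensen's inequality, with $A_1=\sum_{j\ge1}\mu_j^2$ and $A_2=\sum_j j\mu_j^2$. Finally, $\rho\ge e^{-2\sigma^2}$. ∎

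### 3.2 Two activations

Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is nondecreasing and $C^2$. On $[0,1]$ it satisfies $\chi(t)\ge t^3$ and $\chi'(t)\le30t^2$.

**Example A.** Let $\lambda\le\lambda_0(\varepsilon)$ and $Q\le m\le Q^{2-\varepsilon}$. Set
$$T^2=2(1-\gamma)\log Q,\qquad \phi(0)=0,\qquad\phi'(z)=1-\chi(|z|/T-1).$$
Thus $\phi(z)=T\phi_1(z/T)$ for one fixed smoothing $\phi_1$ of the hard tanh, and $|\phi|\le3T/2$.

**Example B.** Let $\lambda=n^{-\varepsilon}$ and $n^{2+\varepsilon/2}\le m\le2n^{2+\varepsilon/2}$. For a large absolute constant $C_1$, set
$$e^{-T^2/2}=\frac{C_1}{n\sigma},\qquad\phi(z)=z\Big(1-\frac{\sigma^2}T\chi\Big(\frac{z-T}\sigma\Big)\Big).$$

In both examples $T\asymp\ell$ and $Q\le m\le Q^2$. The function $\psi(z)=z-\phi(z)$ vanishes on $[-T,T]$. It satisfies $|\psi(z)|\le\omega|z|$, with $\omega=1$ in Example A and $\omega=\sigma^2$ in Example B.

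**Lemma 3.2.** *In both examples $0\le\phi'\le1$, $|\phi''|\le7$, $1\le c_\phi\le2$, inequality (2.2) holds, and $\lambda(X)\ge\lambda$.*

*Proof.* The derivative bounds follow from $0\le\chi'\le2$ and $|\chi''|\le6$. Also $|\phi(z)|\le|z|$, with equality on $[-T,T]$, which bounds $c_\phi$.

On each half-line, $\phi(z)/z$ is nonincreasing in $|z|$. This gives (2.2) when $u$ and $v$ have the same sign. Otherwise $u+v$ lies between $u$ and $v$, and (2.2) follows from monotonicity.

We apply Lemma 3.1. Its first entry is at least $\lambda$, because $\mathbb E\phi'(g)\ge1/2$. Since $\psi'(g)$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives $A_1\ge\frac12\mathbb E\psi'(g)^2$.

In Example A,
$$A_1\ge ce^{-T^2/2}\int_0^{1/T}(t/T)^6\,dt\ge cT^{-13}e^{-T^2/2},$$
$$A_2\le CT^{-2}e^{-T^2/2}\int_0^\infty(t/T)^4e^{-Tt}\,dt\le CT^{-11}e^{-T^2/2}.$$
The second entry is therefore at least $c\lambda T^{-13}Q^{\gamma-C\lambda}$, with absolute constants. This exceeds $\lambda$ if $\lambda_0$ is small.

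In Example B we have $\sigma T\le1$, and $\psi''$ is supported on $[T,T+\sigma]$. On that interval $\psi'(z)\ge\sigma\chi'((z-T)/\sigma)$. Hence $A_1\ge c\sigma^3e^{-T^2/2}$ and $A_2\le C\sigma e^{-T^2/2}$. The second entry is at least $cC_1\sigma^2\ge\lambda$. ∎

**Zero loss is attainable in Example A.** Take $V=0$ and use rows $w_l\in\mathbb R^4$, so that a preactivation can be any affine function of $(p,q)$. Give $\lfloor m/4\rfloor$ neurons with $a_l=1$ the preactivation $-t(p+q+1)$, and set the other such neurons to zero. The coefficient of $pq$ in each active output is $(3\phi(t)-\phi(3t))/4$, which runs from $0$ to $3T/8$ for $t\in[0,T]$. Choose $t$ so that the coefficient of $pq$ in $f$ is one. What remains is affine in $(p,q)$ and has size at most $2T$ per neuron. The $m/2$ neurons with $a_l=-1$ can cancel it within their linear range.

## 4 Lower Bound Derivation for the Misfit

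In this section we consider Example A with one hidden layer. Call a neuron *linear* if $|\langle w_l,x_i\rangle|\le T$ for all $i$. Define the set of *rare* neurons, and a bound for its size, by
$$S=\{l:\max_i|\langle w_{l,0},x_i\rangle|>(1-\gamma)T\},\qquad k=\sqrt m\,Q^{-2\gamma}.$$

We may assume $\sigma\le\gamma/2$. Treating the four cluster centers and the $n$ simplex vertices separately gives
$$\Pr(l\in S)\le8e^{-(1-2\gamma)^2T^2/2}+2ne^{-\gamma^2T^2/(2\sigma^2)}\le10\,Q^{-1+5\gamma}.$$
Since $\sqrt m\le Q^{1-8\gamma}$, we get $\mathbb E|S|\le10kQ^{-\gamma}$. Also $\mathbb E\|f^\circ(W_0)\|^2=n$. By Markov's inequality, with high probability
$$|S|\le k,\qquad\|f^\circ(W_0)\|^2\le n\ell .\tag{4.1}$$
On this event the rare neurons contribute at most
$$3Tk/\sqrt m\le Q^{-\gamma}\tag{4.2}$$
to any output, *whatever their weights are*.

By a *gradient method* we mean any procedure whose iterates have the form
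$$w_{l,\tau}=\kappa_\tau w_{l,0}+\Phi_\tau\Big(\big(\nabla_{w_l}f^\circ_i(W_j)\big)_{i\le n,\ j<\tau}\Big),\tag{4.3}$$
where $\kappa_\tau\in[0,1]$ and $\Phi_\tau$ is an odd map common to all neurons. Both may depend arbitrarily on the data, the past iterates and additional randomness.

This class contains gradient descent and SGD, with any step sizes and any differentiable loss of the outputs. It also contains momentum, Adam, decoupled weight decay and damped Gauss–Newton. It excludes methods that add independent noise to individual neurons.

**Lemma 4.1.** *On the event (4.1), every gradient method satisfies $L^\circ(W_\tau)\ge(1/2-Q^{-\gamma})n$ until the first iterate at which $L^\circ\ge\gamma^2T^2m/18$.*

*Proof.* Suppose that all neurons outside $S$ were linear at every step before $\tau$. Their gradients were then $a_l\sqrt{c_\phi/m}\,x_i$. By (4.3), there is a single vector $u$ such that
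$$w_{l,\tau}=\kappa_\tau w_{l,0}+a_lu\qquad(l\notin S).$$

For a sample $i$, consider
$$F_i(t)=\sqrt{c_\phi/m}\sum_{l\notin S}a_l\,\phi\big(\kappa_\tau\langle w_{l,0},x_i\rangle+a_lt\big).$$
This function is nondecreasing on $\mathbb R$. On $[-\gamma T,\gamma T]$ it is affine, with slope at least $\sqrt m/2$. By (4.1) and (4.2),
$$|F_i(0)|\le\sqrt{n\ell}+1,\qquad|f_i^\circ(W_\tau)-F_i(\langle u,x_i\rangle)|\le1 .$$

If $|\langle u,x_i\rangle|>\gamma T$ for some $i$, then
$$|r_i|\ge\gamma T\sqrt m/2-\sqrt{n\ell}-3\ge\gamma T\sqrt m/3,$$
so the loss has reached the stated level. Otherwise all neurons outside $S$ are linear at step $\tau$, and the induction continues. Their contribution to $f^\circ$ is orthogonal to $y$ by (3.1). Now (4.2) and (2.1) give the bound. ∎

Gradient descent never reaches this level. We prove this with small errors allowed in the updates, for use in Section 5.

**Lemma 4.2.** *Assume (4.1) and $\eta\le1/n$. Let $W_{\tau+1}=W_\tau-\eta\nabla L^\circ(W_\tau)+E_\tau$, where $\sum_\tau\|E_\tau\|_F\le Q^{-2\gamma}$. Then $|\langle y,f^\circ(W_\tau)\rangle|\le2nQ^{-\gamma}$ for every $\tau$.*

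*Proof.* Suppose that all neurons outside $S$ are linear through step $\tau$. For $j\le\tau+1$ they satisfy $w_{l,j}=w_{l,0}+a_lu_j+e_{l,j}$, where $\sum_l\|e_{l,j}\|^2\le Q^{-4\gamma}$, $u_0=0$, and
$$u_{j+1}-u_j=\eta\sqrt{c_\phi/m}\,X^T(y-f^\circ(W_j)).$$

Put $g_j=\sqrt{c_\phi/m}\sum_{l\notin S}X(a_lw_{l,0}+u_j)$. For $j\le\tau$ we have $f^\circ(W_j)=g_j+\delta_j$ with $\|\delta_j\|_\infty\le2Q^{-\gamma}$. Since $g_j\perp y$, this proves the claim through step $\tau$.

It remains to continue the induction. By (3.1),
$$g_{j+1}=(I-\eta'G)g_j-\eta'G\delta_j,\qquad\eta'=\eta c_\phi(m-|S|)/m,$$
and $\eta'\|G\|\le1$. On each of the three eigenspaces in the range of $G$, the component of $g_{j+1}$ is a convex combination of those of $g_j$ and $-\delta_j$. Hence $\|g_{\tau+1}\|\le3(\|g_0\|+\sqrt n)\le C\sqrt{n\ell}$. It follows that
$$\|Xu_{\tau+1}\|_\infty\le2\|g_{\tau+1}-g_0\|/\sqrt m\le C\sqrt\ell\le\gamma T-1.$$
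So all neurons outside $S$ are linear at step $\tau+1$. ∎

## 5 Variation Analysis of the Residual Layers

### 5.1 General estimates

In this subsection $\phi$ is any $C^2$ activation for which $|\phi(0)|$, $|\phi'|$, $|\phi''|$, $c_\phi$ and $1/c_\phi$ are at most $B$. We assume $m\ge\max(n,Q)$.

Define the backward vectors, and their counterparts for the identity activation, by $b^{(H)}=\bar b^{(H)}=a$ and
$$b^{(h-1)}=b^{(h)}+sW^{(h)T}\big(\phi'(z^{(h)})\odot b^{(h)}\big),\qquad\bar b^{(h-1)}=\bar b^{(h)}+sW^{(h)T}\bar b^{(h)}.$$
Write $b=b^{(1)}$ and $\bar b=\bar b^{(1)}$. The vector $\bar b$ does not depend on the input. The gradients are
$$\nabla_Wf=\sqrt{c_\phi/m}\,\big(\phi'(z^{(1)})\odot b\big)x^T,\qquad\nabla_{W^{(h)}}f=s\big(\phi'(z^{(h)})\odot b^{(h)}\big)x^{(h-1)T}.\tag{5.1}$$

Let $\mathcal E$ be the event $\sum_{h\ge2}\|W_0^{(h)}\|^2\le9Hm$. The square root of this sum is $1$-Lipschitz and has mean at most $\sqrt{5Hm}$. Hence $\Pr(\mathcal E)\ge1-e^{-m/4}$.

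**Lemma 5.1.** *Assume $\mathcal E$ and $\|V-V_0\|\le\sqrt m$. Feed $\xi$ through the layers $V$, and feed $\hat\xi$ through the layers $V_0$, marking the latter quantities by hats. Put*
$$D=\sqrt m\,\|\xi-\hat\xi\|+(1+\|\hat\xi\|)\|V-V_0\|/\sqrt H .$$
*Then, for every $h$ and every $K\ge1$,*
$$\|x^{(h)}\|\le C(1+\|\xi\|),\qquad\|b^{(h)}\|,\|\bar b^{(h)}\|\le C\sqrt m,\qquad\|\bar b^{(h)}-\bar b_0^{(h)}\|\le C\|V-V_0\|/\sqrt H,$$
$$\sqrt m\,\|x^{(h)}-\hat x^{(h)}\|\le CD,\qquad\frac1H\sum_{j\ge2}\|z^{(j)}-\hat z^{(j)}\|^2\le CD^2,$$
$$\|b^{(h)}-\hat b^{(h)}\|\le CKD+C\max_j\operatorname{dist}\big(\hat b^{(j)},[-K,K]^m\big).$$

*Proof.* We have $\sum_h\|W^{(h)}\|^2\le16Hm$. By Cauchy–Schwarz,
$$\sum_hs\|W^{(h)}\|\le4,\qquad\sum_hs\|W^{(h)}-W_0^{(h)}\|\le\|V-V_0\|/\sqrt{Hm}.$$
So every product of factors $1+sB\|W^{(h)}\|$ is at most $e^{4B}$. Unrolling the recursions gives the first line. The second line follows in the same way from
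$$\|z^{(h)}-\hat z^{(h)}\|\le\|W^{(h)}\|\,\|x^{(h-1)}-\hat x^{(h-1)}\|+\|W^{(h)}-W_0^{(h)}\|\,\|\hat x^{(h-1)}\|.$$

For the third line, the term added at layer $h$ in the recursion for $b-\hat b$ has norm at most
$$s\|W^{(h)}\|\,\big\|(\phi'(z^{(h)})-\phi'(\hat z^{(h)}))\odot\hat b^{(h)}\big\|+Cs\sqrt m\,\|W^{(h)}-W_0^{(h)}\|.$$
The norm of the entrywise product is at most $BK\|z^{(h)}-\hat z^{(h)}\|+2B\operatorname{dist}(\hat b^{(h)},[-K,K]^m)$. Sum over $h$ and apply Cauchy–Schwarz. ∎

Independent residual layers scaled by $1/H$ are close to the identity; see [16]. The next lemma gives the form of this fact that we need.

**Lemma 5.2.** *For fixed $\xi$, $v$ and $h$, the initial backward vector satisfies*
$$\Pr\big(\mathcal E,\ |\langle b_0^{(h)}-a,v\rangle|>t\|v\|\big)\le2e^{-cHt^2},\tag{5.2}$$
*and so does $\bar b_0^{(h)}$. With high probability, for all samples and all $h$,*
$$\|b_0^{(h)}\|_\infty,\|\bar b_0^{(h)}\|_\infty\le C\sqrt{\log m},\qquad\|\bar b_0\|\ge\sqrt m-\ell,\qquad\|\xi_0\|^2\le1+\gamma/8,\qquad\|r_0\|^2\le n\ell .$$

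*Proof.* Put $v_h=v$ and $v_j=v_{j-1}+s\,\phi'(z^{(j)})\odot W_0^{(j)}v_{j-1}$ for $j>h$. Then
$$\langle b_0^{(h)}-a,v\rangle=\sum_{j>h}a^T(v_j-v_{j-1}).$$
Given the earlier layers, the coordinates of $v_j-v_{j-1}$ are independent and identically distributed. Since $a$ has zero sum, the $j$th summand is conditionally centered. It is subgaussian with parameter $C\|v_{j-1}\|/H$. Stop the sum if $\|v_{j-1}\|$ exceeds $e^{3B}\|v\|$, which does not happen on $\mathcal E$. Azuma's inequality gives (5.2). The identity activation is a special case.

The first two bounds follow by taking $v$ to be a coordinate vector, with a union bound, or $v=a$. The third is Bernstein's inequality.

Finally, $f=a^T\xi+\sum_hs\,a^T\phi(z^{(h)})$ is a martingale sum. Its first term has variance at most one, and term $h$ has variance at most $CH^{-2}\mathbb E\|x^{(h-1)}\|^2$. Minkowski's inequality applied to the forward recursion gives $\mathbb E\|x^{(h)}\|^2\le C$. Thus $\mathbb E\|r_0\|^2\le Cn$, and Markov's inequality applies. ∎

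### 5.2 The nonlinear part of the network

We return to Examples A and B. Put $\nu=e^{-(1/2-\gamma)T^2}$. In both examples $\nu m\ge Q^{2\gamma}$, and in Example A also $\nu m\le k$. For a parameter $\theta$, let $D_i$ be the quantity $D$ of Lemma 5.1 that compares $\theta$ with $\theta_0$ on sample $i$. Set $Y_i^2=\nu m+D_i^2$.

**Lemma 5.3.** *Let $H\ge H_0(\varepsilon)$. With high probability, for all $i$ and all $\theta$ with $\|V-V_0\|\le\sqrt m$,*
$$|f_i-\bar b^T\xi_i|=\tilde O\big(\omega Y_i^2/\sqrt m\big),\tag{5.3}$$
$$\|b(x_i)-\bar b\|=\tilde O\big(Y_i/\sqrt H+Y_i^2/\sqrt m\big),\tag{5.4}$$
$$|\bar b^T\psi(Wx_i)|=\tilde O\big(\omega(\nu m+\|\theta-\theta_0\|^2)\big).\tag{5.5}$$

*Proof.* We drop the index $i$. All failure probabilities below permit a union bound over the samples.

*Initial norms.* Stop the initial forward pass if its norm exceeds $2$. The increments $s\phi(z_0^{(h)})$ have conditional means of total norm $o(1)$, because $|\mathbb E\phi(z)|\le\mathbb E|z|\mathbf 1_{|z|>T}$ for a centered Gaussian $z$. In a fixed unit direction, their centered parts are subgaussian with parameter $2s$. The maximal form of Azuma's inequality and a $\frac12$-net bound all centered partial sums by $C/\sqrt H$, with probability $1-e^{-m}$. For $H\ge H_0$ it follows that $\|x_0^{(h)}\|^2\le1+\gamma/2$ for every $h$.

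*Initial tails.* A centered Gaussian $z$ of variance at most $1+\gamma/2$ satisfies
$$\mathbb E\big[e^{\gamma z^2/4}\mathbf 1_{|z|>T-1}\big]\le e^{-(1/2-3\gamma/4)(T-1)^2}\,\mathbb Ee^{(1-\gamma)z^2/2}\le\nu .$$
Let $U_h$ be the sum of squares of those coordinates of $z_0^{(h)}$ that exceed $T-1$ in absolute value. Condition layer by layer, stopping if the norm bound fails. The exponential Markov inequality gives $U_1\le C\nu m$ and $\sum_{h\ge2}U_h\le C\nu mH$, with failure probability at most $2e^{-\nu m}$.

*Proof of (5.3) and (5.5).* Put $M_h=U_h+\|z^{(h)}-z_0^{(h)}\|^2$. By Lemma 5.1, $\sum_{h\ge2}M_h\le CHY^2$. A coordinate of $z^{(h)}$ outside $[-T,T]$ either contributes to $U_h$ or has moved by at least one. So there are at most $M_h$ such coordinates. Restricted to them, $z^{(h)}$ has norm $\tilde O(\sqrt{M_h})$. By Lemmas 5.1 and 5.2, the restriction of $\bar b^{(h)}$ has norm $\tilde O(\sqrt{M_h}+D)$. Therefore
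$$|\bar b^{(h)T}\psi(z^{(h)})|=\tilde O\big(\omega(M_h+D^2)\big).$$
The case $h=1$ gives (5.5). The identity $f=\bar b^T\xi-s\sum_{h\ge2}\bar b^{(h)T}\psi(z^{(h)})$ gives (5.3).

*Proof of (5.4).* Let $v_h=\psi'(z^{(h)})\odot\bar b^{(h)}$ and $e_h=b^{(h)}-\bar b^{(h)}$. Then $e_H=0$ and
$$e_{h-1}=e_h+sW^{(h)T}\big(\phi'(z^{(h)})\odot e_h\big)-sW^{(h)T}v_h .$$
The discrete Gronwall inequality gives $\|e_1\|\le Cs\max_{j\ge2}\|\sum_{h\ge j}W^{(h)T}v_h\|$.

The concatenation of $v_2,\dots,v_H$ has at most $CHY^2$ nonzero entries and norm $\tilde O(\sqrt HY)$. By a union bound, with probability $1-e^{-m}$, every set of $p$ rows of $V_0$ forms a matrix of norm at most
$$C\big(\sqrt m+\sqrt{p\log(eHm/p)}\big),$$
simultaneously for all $p$. For $p\le CHY^2$ this is $\tilde O(\sqrt m+\sqrt HY)$. Replacing $V_0$ by $V$ adds at most $\sqrt m$. Multiplying these bounds gives (5.4). ∎

### 5.3 Duration of the stall

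We give two estimates for Example A. The first is useful at moderate depth. The second tends to infinity with $H$ at every width in the range.

**Lemma 5.4.** *In Example A, let $H\ge H_0$ and $\eta\le1/(n\log^2Q)$. With high probability, $|\langle y,f(\theta_\tau)\rangle|=o(n)$ uniformly over*
$$\eta\tau\le t_1:=Q^{-\varepsilon}n^{-1}\min\{\sqrt{mH},\,m^{2/3}\}.$$

*Proof.* *Step 1: the length of the path.* Always $\|\xi\|\le3T$. In the region $\|V-V_0\|\le\sqrt m$, differentiate the network along a unit direction $(\dot W^{(h)})_h$. We have $\|\dot\xi\|,\|\ddot\xi\|\le C/\sqrt m$, and
$$\dot z^{(h)}=\dot W^{(h)}x^{(h-1)}+W^{(h)}\dot x^{(h-1)},\qquad\ddot z^{(h)}=2\dot W^{(h)}\dot x^{(h-1)}+W^{(h)}\ddot x^{(h-1)}.$$
Unrolling as in Lemma 5.1 gives, in turn,
$$\|\dot x^{(h)}\|\le CT/\sqrt m,\qquad\sum_h\|\dot z^{(h)}\|^2\le CT^2H,\qquad\|\ddot x^{(h)}\|\le CT^2/\sqrt m.$$
Thus $\|\nabla f_i\|\le CT$ and $\|\nabla^2f_i\|\le CT^2$.

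A step starting at $\|r\|^2\le n\ell$ has length at most one, and $\|r\|$ at most doubles along it. So $\|\nabla^2L\|\le CnT^3\le1/\eta$ along the step, and the loss drops by at least $\frac\eta2\|\nabla L\|^2$. By induction and Cauchy–Schwarz, up to time $t_1$ we have $\|r\|^2\le n\ell$, and the path has length $P\le\sqrt{n\ell t_1}$. Consequently
$$P\le m^{1/3},\qquad P/\sqrt H=o(\sqrt k),\qquad\|\bar b_\tau-\bar b_0\|\le\sqrt k,\qquad Y_i^2\le Cm^{2/3}.\tag{5.6}$$

*Step 2: most neurons stay linear.* We prove by induction that at every step

(a) at most $2k$ first-layer neurons are not linear;

(b) $\frac1n\sum_iD_i^2\le T^4k$.

Assume both at all steps $j<\tau$. Define
$$\Delta_j=\eta\sqrt{c_\phi/m}\,X^Tr_j,\qquad E_j=\eta\sqrt{c_\phi/m}\sum_ir_{i,j}\big(b_j(x_i)-\bar b_j\big)x_i^T .$$
A neuron that is linear at step $j$ is updated by its row of $\bar b_j\Delta_j^T+E_j$. By (5.4), (5.6), (b) and Cauchy–Schwarz,
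$$\sum_{j<\tau}\|E_j\|_F=\tilde O\Big(\frac{nt_1}{\sqrt m}\big(H^{-1/2}+m^{-1/6}\big)\sqrt k\Big)=o(\sqrt k).$$

By Lemma 5.2 and (5.6), the vector $\bar b_j$ still has norm at least $\sqrt m/2$ after any $2k$ coordinates are removed. Comparing the updates of the linear neurons with the path length gives
$$\sum_{j<\tau}\|\Delta_j\|\le2(P+\sqrt k)/\sqrt m\le4m^{-1/6}.$$
Put $E'_j=E_j+(\bar b_j-\bar b_0)\Delta_j^T$, so that $\sum_{j<\tau}\|E'_j\|_F\le\sqrt k$. Let $\zeta_l$ be the sum over $j<\tau$ of the norms of the $l$th rows of $E'_j$. Minkowski's inequality gives $\|\zeta\|\le\sqrt k$.

The set $\mathcal L=\{l\notin S:\zeta_l\le1\}$ therefore omits at most $2k$ neurons. As long as a neuron in $\mathcal L$ has been linear, its displacement is at most $4m^{-1/6}\|\bar b_0\|_\infty+1<\gamma T$. So it is linear through step $\tau$, which proves (a).

*Step 3: the features stay close.* For some scalars $q_i$, Step 2 and the bound $|\phi|\le3T/2$ give
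$$\sqrt m\,(\xi_{i,\tau}-\xi_{i,0})=q_i\,(\bar b_0\odot\mathbf 1_{\mathcal L})/\sqrt m+O(T\sqrt k),\tag{5.7}$$
with the error measured in Euclidean norm. By (5.3) and (5.6),
$$f_i(\theta_\tau)-f_i(\theta_0)=\bar b_0^T(\xi_{i,\tau}-\xi_{i,0})+O(T\sqrt k)+\tilde O(m^{1/6}).$$
The last term is at most $\sqrt k$, since $m\ge Q$ and $\gamma<1/12$. Substituting (5.7) yields
$$|q_i|\le C\big(|f_i(\theta_\tau)-f_i(\theta_0)|+T\sqrt k\big).$$
Also $D_i\le C(|q_i|+T\sqrt k)$. Hence $\frac1n\sum_iD_i^2\le C(\ell+T^2k)$, which proves (b).

*Step 4: conclusion.* In $\bar b_\tau^T\xi_{i,\tau}$, the neurons of $\mathcal L$ contribute a linear function of $x_i$. The others contribute $\tilde O(k/\sqrt m)$, by Lemma 5.2 and (5.6). Now (3.1), (5.3) and (b) give
$$|\langle y,f\rangle|=\tilde O(nk/\sqrt m)=o(n).\qquad∎$$

**Lemma 5.5.** *In Example A, let $H\ge2$ and $\eta\le1/n$. With high probability, $|\langle y,f(\theta_\tau)\rangle|=o(n)$ uniformly over $\eta\tau\le t_2:=Q^{-2}\sqrt{H/\log H}$.*

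*Proof.* Apply (5.2) to all layers, to a $\frac12$-net of unit vectors $v$, and to an $H^{-1/2}$-net of the ball $\|\xi\|\le3T$. With high probability, $\|b_0^{(h)}-a\|\le C\sqrt{m\log(TH)/H}$ at all net points. Lemma 5.1 with $K=1$ then gives
$$\|b-a\|\le\delta:=CT\sqrt{m\log H/H}\qquad\text{whenever }\|\xi\|\le3T\text{ and }\|V-V_0\|\le1.$$
The output vanishes at $\xi=0$, and its gradient in $\xi$ is $b$. Hence $|f_i-f_i^\circ|\le3T\delta$.

Since $|r_i|\le CT\sqrt m$, formula (5.1) gives
$$\|\nabla_VL\|\le CnT^2\sqrt{m/H},\qquad\|\nabla_WL-\nabla L^\circ\|_F\le CnT\delta .$$
Multiplied by $t_2$, each bound is at most $CT^2n\sqrt m/Q^2\le Q^{-2\gamma}$. So $\|V-V_0\|\le1$ up to time $t_2$, and Lemma 4.2 applies to the first layer.

If $t_2\ge1/n$, then $T\delta\le nT\delta t_2=o(1)$, and the claim follows from that lemma.

If $t_2<1/n$, we compare with the initial point. The residual layers enter $\langle y,f(\theta_0)\rangle/n$ through the martingale increments $s\sum_la_l\,n^{-1}\sum_iy_i\phi(z^{(h)}_{l,i})$. Write $\phi(z)=z-\psi(z)$. The moments of $z^{(h)}_{l,i}$ are bounded, by Minkowski's inequality as in Lemma 5.2, so $\mathbb E\psi(z^{(h)}_{l,i})^2=o(1)$. Starting from (3.1), the forward recursion then gives $\mathbb E\|n^{-1}\sum_iy_ix_i^{(h)}\|^2=o(1)$ for all $h$. Each increment therefore has variance $o(H^{-2})$, and so $\langle y,f(\theta_0)-f^\circ(W_0)\rangle=o(n)$ with high probability.

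During a time less than $1/n$, the bound $\|\nabla f_i\|\le C$ near $\theta_0$ gives $\|r\|\le C\sqrt{n\ell}$ and $\|\theta-\theta_0\|\le Cnt_2\sqrt\ell$. The gradient of $f_i-f_i^\circ$ has norm at most $CT\sqrt{\log H/H}$. Thus $f_i-f_i^\circ$ changes by at most $CT\sqrt\ell\,n/Q^2=o(1)$, and Lemma 4.2 again gives the claim. ∎

### 5.4 A counterexample at fixed depth

**Lemma 5.6.** *In Example B, let $H\ge H_0$. With high probability, $|\langle y,f(\theta)\rangle|=o(n)$ uniformly over $\|\theta-\theta_0\|\le R:=n^{\varepsilon/16}\sqrt Q$.*

*Proof.* We have $R\le\sqrt m$ and $D_i\le CR$. By (5.3) and (5.5), the output $f_i$ differs from the linear function $\sqrt{c_\phi/m}\,\bar b^TWx_i$ by
$$\tilde O\big(\sigma^2\nu\sqrt m+\sigma^2R^2/\sqrt m\big).$$
Here $\nu\le Cn^{2\gamma}/(n\sigma)$, $\sigma=2n^{-\varepsilon/2}$ and $\sqrt m\asymp n^{1+\varepsilon/4}$. Both terms are $O(n^{-\varepsilon/8})$. Apply (3.1). ∎

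### 5.5 The matching upper bound

**Lemma 5.7.** *Let $\phi$ be as in Section 5.1, and take any data with $\lambda(X)\ge\lambda$. Let $H\ge1$, $m\ge Q^2\log^2Q$ and $\eta\le c/n$. With high probability, (2.3) holds with $\alpha=\frac12\sqrt{c_\phi\lambda}$.*

*Proof.* Let $J(\theta)$ be the Jacobian of $f$. At initialization, let $J_W$ be its first-layer block, and let $J^\circ$ be the Jacobian of $f^\circ$.

The entries of $J^\circ J^{\circ T}-c_\phi\Sigma$ have second moment at most $C/m$. The $(i,j)$ entry of $(J_W-J^\circ)J^{\circ T}$ is
$$\frac{c_\phi}m\langle x_i,x_j\rangle\,\big\langle b_0(x_i)-a,\ a\odot\phi'(W_0x_i)\odot\phi'(W_0x_j)\big\rangle .$$
By (5.2), conditionally on $W_0$, it obeys the same moment bound on $\mathcal E$. Since $n^2/m=o(\lambda^2)$, both matrices have norm at most $c_\phi\lambda/4$ with high probability. For a unit vector $u$ it follows that
$$\|J^{\circ T}u\|^2\ge\tfrac34c_\phi\lambda,\qquad\langle J_W^Tu,J^{\circ T}u\rangle\ge\tfrac23\|J^{\circ T}u\|^2.$$
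Hence $\|J(\theta_0)^Tu\|\ge\alpha$.

Consider the ball of radius $R=4\|r_0\|/\alpha\le C\sqrt{Q\ell}$ about $\theta_0$. Apply Lemma 5.1 with $K=C\sqrt{\log m}$, together with Lemma 5.2 and (5.1). Throughout the ball,
$$\|J(\theta)\|\le C\sqrt n,\qquad\|J(\theta)-J(\theta_0)\|\le CR\sqrt{n\log m/m}\le\alpha/10 .$$

We finish with the argument of [6]. For a step inside the ball, put $g=J(\theta_\tau)^Tr_\tau$, and let $\bar J$ be the average Jacobian along the step. Then
$$r_{\tau+1}=r_\tau-\eta\bar Jg,\qquad\|g\|\ge0.9\,\alpha\|r_\tau\|,\qquad\|\bar J^Tr_\tau-g\|\le\|g\|/4.$$
For $\eta\le c/n$ these give $\|r_{\tau+1}\|^2\le\|r_\tau\|^2-\eta\|g\|^2$, and hence
$$\|r_{\tau+1}\|\le\|r_\tau\|-0.45\,\alpha\|\theta_{\tau+1}-\theta_\tau\|.$$
Each step has length at most $\|r_0\|/\alpha$. By induction, all steps stay in the ball and (2.3) holds. ∎

## 6 Main Result and Future Work

**Theorem 6.1.** *For each $\varepsilon\in(0,1/2)$ there are positive constants $\lambda_0$, $c$ and $H_0$ for which the following hold with probability tending to one as $Q=n/\lambda\to\infty$. In (i)–(iii), $n\ge8$ is a multiple of four, the inputs are unit vectors with $\lambda(X)\ge\lambda$, and the labels are $\pm1$. The activations satisfy $0\le\phi'\le1$, $|\phi''|\le7$ and (2.2).*

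*(i) **One hidden layer.** Take Example A, with any $\lambda\le\lambda_0$ and any even $m\in[Q,Q^{2-\varepsilon}]$, and let $H=1$. No gradient method (4.3) brings the loss below $(1/2-\varepsilon)n$ without first raising it to $cm\log Q$. Gradient descent with $\eta\le1/n$ satisfies $L\ge(1/2-\varepsilon)n$ at every iteration, although $\min L=0$.*

*(ii) **Deep networks.** In the same example, let $H\ge H_0$ and $\eta\le1/(n\log^2Q)$. Gradient descent satisfies $L(\theta_\tau)\ge(1/2-\varepsilon)n$ whenever*
$$\eta\tau\le\max\Big\{\frac{\min(\sqrt{mH},\,m^{2/3})}{nQ^{\varepsilon}},\ \frac1{Q^2}\sqrt{\frac H{\log H}}\Big\}.$$

*(iii) **Fixed depth.** Take Example B, where $\lambda=n^{-\varepsilon}$ and $m\asymp n^{2+\varepsilon/2}$, and any $H\ge H_0$. Every $\theta$ within distance $n^{\varepsilon/16}\sqrt{n/\lambda}$ of $\theta_0$ has $L(\theta)\ge(1/2-\varepsilon)n$.*

*(iv) **Sufficiency.** Take any activation as in Section 5.1, any data with $\lambda(X)\ge\lambda$, and any depth. If $m\ge Q^2\log^2Q$ and $\eta\le c(B)/n$, then (2.3) holds with $\alpha=\frac12\sqrt{c_\phi\lambda}$.*

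*Proof.* Section 3 gives the properties of the examples. By (2.1), part (i) follows from Lemmas 4.1 and 4.2, part (ii) from Lemmas 5.4 and 5.5, and part (iii) from Lemma 5.6. Part (iv) is Lemma 5.7. ∎

Parts (ii) and (iii) each contradict Theorem 6.1 of [1]. For (ii), take $m\asymp Q^{3/2}$ and $H\asymp Q^{10}$. The stall then lasts beyond time $Q^2$, whereas (2.3) would shrink the loss by a constant factor in every time interval of length $O(1/\lambda)$. For (iii), the depth may be any sufficiently large constant. There (2.3) would place a zero of the loss within distance $\tilde O(\sqrt{n/\lambda})$ of $\theta_0$.

The theorem also determines both exponents. No condition $m\ge Cn^u\lambda^{-v}$ with $u<2$ or $v<2$ guarantees convergence for one hidden layer, or a depth-independent training time for ResNets. To see this, fix $\lambda$ and let $n$ grow, or fix $n$ and let $\lambda$ tend to zero. In particular, the worst-case exponents in [5] are optimal.

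The effect of depth appears early. For constant $\lambda$ and $m\asymp n^{2-\varepsilon}$, the stall lasts for a time at least of order $n^{-2\varepsilon}\min(\sqrt H,n^{1/3})$. At width $Cn^2\log^2n$, the same loss falls by any fixed factor in constant time.

The following questions remain open.

i. Our activations depend on $n$ and $\lambda$, in Example A through the scale $T$. We do not decide whether linear width suffices at constant $\lambda$ for one fixed activation, such as softplus, with unit-variance initialization.

ii. Permanent failure is proved only for $H=1$. At fixed depth we refute (2.3), and only with $\lambda=n^{-\varepsilon}$. Can a bounded number of residual layers, or a trained output layer, ensure eventual convergence at linear width?

iii. Our exponent approaches $2$ as the constant $\lambda$ decreases. What is the exact exponent for a given $\lambda$?

iv. Independent noise in the neurons breaks the symmetry used in Lemma 4.1. Does it reduce the worst-case width?
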